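# On the optimal particle filter for Markov chain Monte Carlo simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pitt, Silva, Giordani & Kohn (2012) show how to choose the number of particles in particle Markov chain Monte Carlo when the filter is given and its log likelihood error is Gaussian, and they recommend full adaptation. We optimize over the filter itself. Its proposals, first stage weights, resampling scheme and number of particles may depend on all observations and simulations so far. First, we find the exact infimum of mean cost times mean variance for a general state space model and any series length $T$. Second, for stationary ergodic models this infimum is asymptotic to $\Gamma^2T^2$ with $\Gamma$ explicit, and we show that the bound holds for typical individual data sets. No mixing rate is assumed. Third, the filter attaining the bound has a compound Poisson error rather than a lognormal one. Its computing time is $2.404\,\Gamma^2T^2$. No filter in the class goes below $2\,\Gamma^2T^2$, and the usual tuning gives at least $5.36\,\Gamma^2T^2$. Fourth, full adaptation can lose a factor exponential in the state dimension, or a factor of almost $T$. Fifth, one change to any auxiliary particle filter removes the exponential penalty for using too few particles, for every data set.

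Keywords: Auxiliary particle filter; Branching process; Efficiency bound; Full adaptation; Simulated likelihood.

## 1 Introduction

This paper asks how efficient particle Markov chain Monte Carlo (PMCMC; Andrieu et al., 2010) can be made by a good choice of filter. Our starting point is Pitt et al. (2012), henceforth PSGK. They advise choosing the number of particles so that the log of the simulated likelihood has standard deviation 0.92, because the computing time grows exponentially when there are too few. They also advise getting as close as possible to full adaptation. The first recommendation optimizes one number for a given filter, and the second rests on one-step optimality and on experiments. We optimize over all online filters, meaning those that do not look at future observations and that move their particles independently once the parents are chosen.

The first contribution is an exact efficiency bound for this class, together with a filter that approaches it (Theorem 1). The second is to show that the bound is not an effect of averaging over unusual data. In a stationary ergodic model it holds with probability tending to one, even for filters tuned using $o(T)$ bits of information about the whole series (Theorem 2).

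The third contribution is the limit law of the optimal filter (Theorem 3). Its number of particles rises and falls with its own likelihood estimate, and its error is that of a Feller diffusion. The integrated autocorrelation time also converges. This determines the smallest computing time of PMCMC over the class to within a factor $\zeta(3)\approx1.202$, and that of the corresponding importance sampler exactly (Corollary 2).

The fourth contribution is a necessary and sufficient condition for the fully adapted proposal to be optimal (Corollary 1). The condition fails even in linear Gaussian models. The fifth is a variance bound, valid for every data set, for any auxiliary particle filter whose number of particles is allowed to float (Theorem 4).

The tuning analysis of PSGK is extended to other parameter proposals by Doucet et al. (2015), Sherlock et al. (2015) and Schmon et al. (2021). Bérard et al. (2014) prove the Gaussian approximation under uniform mixing. Sherlock (2024) bounds the inefficiency using the second moment of the estimator, and our Lemma 1 is of that kind. These papers take the filter as given.

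On the choice of filter, Johansen & Doucet (2008) show by example that full adaptation need not minimize the variance of a filtered mean. Douc et al. (2009) optimize the first stage weights over one step, and Snyder et al. (2015) study the variance of the weights. Bhadra & Ionides (2016) allocate particles across time, and Sherlock et al. (2026) use a random number of simulations per step. Golowich et al. (2026) give a worst case lower bound of order $\log T/\log\log T$ particles for methods without look-ahead. The twisted filters of Whiteley & Lee (2014) and Guarniero et al. (2017) use future observations and lie outside our class.

Several of our tools are borrowed. The closest precedent for Theorem 1 is the weighted ensemble work of Aristoff & Zuckerman (2020) and Webber et al. (2020). For time averages of a given Markov chain, they separate selection from mutation variance, optimize the allocation by the Cauchy–Schwarz inequality, and suppress selection noise by binning. Letting a population float against reference weights is the old idea of splitting and roulette; see Grassberger (1997) and Paige et al. (2014). The limit law in Theorem 3 is that of Feller (1951) for critical branching.

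Sections 2 and 3 describe the criterion and the filters. Section 4 gives the results and Section 5 two examples. Proofs are in the appendix.

## 2 Simulated Likelihood Inference

Let $W$ be the simulated likelihood divided by the true likelihood, and let $N_t$ be the number of particles propagated at time $t$. Given the data $Y$, $W$ has mean one. The cost and variance of one run of the filter are
$$C=E\Big(\sum_{t=1}^TN_t\,\Big|\,Y\Big),\qquad V=\operatorname{Var}(W\mid Y).$$

Following PSGK, we isolate the effect of the filter by supposing that the parameter $\theta$ is proposed from its posterior $\pi(\theta)$ and that the law of $W$ does not vary with $\theta$. We make no Gaussian assumption. Let IF be the integrated autocorrelation time of the resulting chain and $\mathrm{CT}=C\times\mathrm{IF}$ the computing time. The following lemma, in which the data are fixed, shows that the product $CV$ governs the computing time. Its second part does not use the idealization.

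**Lemma 1.** *(i) With $R(w)=E\min(W,w)$ and $0/0=0$,*
$$\mathrm{IF}=2E\{W^2/R(W)\}-1,\qquad 1+2V\le \mathrm{IF}\le 3+4V. \tag{1}$$

*(ii) Let the proposal density for $\theta$ be arbitrary and let $C$ and $V$ depend on $\theta$. Suppose $\eta(\theta)$ has posterior mean 0, posterior variance 1 and inefficiency $\mathrm{IF}_\eta$. Then $\mathrm{IF}_\eta+1$ times the mean cost per iteration is at least $\{\int\pi|\eta|\sqrt{C(1+V)}\,d\theta\}^2$.*

For comparison, suppose that $\log W$ is Gaussian with variance $\gamma^2T/N$. The optimum of PSGK is then
$$\mathrm{CT}=(4.54/0.92^2)\,\gamma^2T^2\approx5.36\,\gamma^2T^2. \tag{2}$$

## 3 Simulated Likelihood Estimation

### 3.1 Online particle filters

We now omit $\theta$. States and observations take values in standard Borel spaces, and $X_0\sim\pi_0$. Given everything up to time $t-1$, $Y_t$ has a strictly positive density $p(y_t|x_{t-1})$. Then $X_t$ has law $f_t(x_{t-1},\cdot)=p(dx_t|x_{t-1},y_t)$, which is the fully adapted proposal. We write $\mu(\phi)=\int\phi\,d\mu$ and $f_t\phi(x)=\int f_t(x,dx')\phi(x')$.

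Let $\pi_t$ and $\rho_t$ be the laws of $X_t$ and $X_{t-1}$ given $y_{1:t}$, and define
$$G_t(x)=\frac{p(y_t|X_{t-1}=x)}{p(y_t|y_{1:t-1})},\qquad h_t(x)=\frac{p(y_{t+1:T}|X_t=x)}{p(y_{t+1:T}|y_{1:t})},\qquad h_T=1.$$
Then
$$\rho_t=G_t\pi_{t-1},\qquad \pi_t=\rho_tf_t,\qquad h_{t-1}=G_t\,f_th_t,\qquad \pi_t(h_t)=1. \tag{3}$$
For the analysis, all weights at time $t$ are divided by $p(y_{1:t})$.

**Algorithm 1** (online filter). *Set $\mu_0=\pi_0$. For $t=1,\dots,T$:*

1. *Selection. Produce a finite number $N_t\ge0$ of parents $\tilde x^k$ with weights $a^k\ge0$, such that $\tilde\mu_t=\sum_ka^k\delta_{\tilde x^k}$ has conditional mean $G_t\mu_{t-1}$ given the earlier steps. For each parent choose a proposal $r^k\gg f_t(\tilde x^k,\cdot)$.*
2. *Propagation. Draw $x^k\sim r^k$ independently, and set*
$$w^k=a^k\,\frac{df_t(\tilde x^k,\cdot)}{dr^k}(x^k),\qquad \mu_t=\sum_kw^k\delta_{x^k}.$$

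*The output is $W=\mu_T(1)$. The choices at time $t$ may depend in any measurable way on $y_{1:t}$ and on the random numbers drawn so far, but not on later observations.*

The class contains the standard filter, the fully adapted filter and the general auxiliary filter in Algorithm 2 of PSGK. It allows multinomial, stratified, systematic and sorted resampling, resampling at adaptively chosen times, branching, and proposals fitted to the current particles.

For a parent $x$ and a proposal $r$, let
$$D_t(x,r)=f_t\Big(h_t^2\,\frac{df_t(x,\cdot)}{dr}\Big)(x)-\{f_th_t(x)\}^2 .$$
This is the variance of $h_t\,df_t/dr$ under $r$. Put $M_t=\mu_t(h_t)$ and $\tilde M_t=\tilde\mu_t(f_th_t)$.

**Lemma 2.** *Given the data, $\tilde\mu_t$ and $\mu_t$ have means $\rho_t$ and $\pi_t$, and $1=M_0,\tilde M_1,M_1,\dots,M_T=W$ is a martingale. Moreover $V=\sum_t(S_t+U_t)$, where*
$$S_t=E\{(\tilde M_t-M_{t-1})^2\mid Y\},\qquad U_t=E\Big\{\sum_k(a^k)^2D_t(\tilde x^k,r^k)\,\Big|\,Y\Big\}.$$

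### 3.2 A floating number of particles

The following special case uses a finite partition of the state space, proposal kernels $r_t$, and positive functions $\beta_t$ with $\rho_t(\beta_t)<\infty$.

**Algorithm 2.** *In Step 1 of Algorithm 1, form the measure $\Lambda=\beta_tG_t\mu_{t-1}$. Independently for each cell $B$, round $\Lambda(B)$ up or down at random so as to preserve its mean, and draw that many parents independently from $\Lambda(\cdot\mid B)$. A parent at $x$ gets weight $1/\beta_t(x)$ and proposal $r_t(x,\cdot)$.*

The measure $\Lambda$ is not normalized. A run whose likelihood estimate has doubled therefore carries twice as many particles, where a standard filter would carry particles of twice the weight.

**Lemma 3.** *For Algorithm 2, $E(N_t|Y)=\rho_t(\beta_t)$ and $U_t=\rho_t\{D_t(\cdot,r_t)/\beta_t\}$. For any numbers $z_B$, which may depend on all the data,*
$$S_t\le\sum_B\Big[\rho_t\big\{1_B\,\beta_t\,(f_th_t/\beta_t-z_B)^2\big\}+z_B^2\Big]. \tag{4}$$

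## 4 Analysis of the optimal filter

In Sections 4.1 and 4.2 the data are generated by the model. We write $\mathcal Y_t$ for the observations up to time $t$ and $E_t$ for expectation given $\mathcal Y_t$.

### 4.1 The efficiency bound

Define
$$v_t(x)=E_t\{h_t(x)^2\},\qquad u_t(x)=E_t[\{f_th_t(x)\}^2].$$
Thus $v_t(x)-1$ is the chi-square divergence of the forecast of all future observations given $X_t=x$ from their forecast given $\mathcal Y_t$. The quantity $2\log\pi_t(\sqrt{v_t})$ is Sibson's (1969) information of order two between the future and the state. Since $E_th_t(x)=1$, the Jensen and Minkowski inequalities give $1\le u_t\le(f_t\sqrt{v_t})^2$. When $f_t\sqrt{v_t}$ is finite, put
$$s_t=\big\{(f_t\sqrt{v_t})^2-u_t\big\}^{1/2},\qquad \Gamma_T=\sum_{t=1}^TE\rho_t(s_t).$$

**Theorem 1.** *(i) Suppose $E\pi_t(\sqrt{v_t})<\infty$ for each $t$. Over all online filters with $E(C)<\infty$,*
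$$\inf E(C)\,E(V)=\Gamma_T^2 .$$
*The infimum is approached by Algorithm 2 with*
$$r_t(x,dx')=\frac{f_t(x,dx')\sqrt{v_t(x')}}{f_t\sqrt{v_t}(x)},\qquad \beta_t=\frac{\alpha_t}{\epsilon},\qquad \alpha_t=s_t+\delta f_t\sqrt{v_t}, \tag{5}$$
*on letting $\epsilon\to0$, then refining the partition, and then letting $\delta\to0$.*

*(ii) Replace Steps 1 and 2 by any rule that does not use later observations and produces a nonnegative measure $\mu_t$ with $N_t$ atoms and conditional mean $(G_t\mu_{t-1})f_t$. If $E(C)<\infty$, then for each $t$,*
$$E(N_t)\,E(W^2)\ge\{E\pi_t(\sqrt{v_t})\}^2 .$$

Part (ii) shows that the condition in part (i) is necessary for any filter to have finite mean cost and variance. It also gives $E(C)E(W^2)\ge\Gamma_T^2/T$. So methods with dependent moves, such as the sequential quasi-Monte Carlo of Gerber & Chopin (2015), can gain at most a factor $T$ on this measure.

The optimal filter tilts the fully adapted proposal towards states whose forecasts are unusual. It also keeps the product $a^ks_t(\tilde x^k)$ nearly constant across particles, across times and across runs. Constancy across runs is what makes the number of particles float.

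**Corollary 1.** *Under the condition of Theorem 1(i), every online filter that uses the fully adapted proposal has*
$$E(C)E(V)\ge\Big[\sum_tE\rho_t\big\{(s_t^2+\operatorname{Var}_{f_t}\sqrt{v_t})^{1/2}\big\}\Big]^2.$$
*Such filters can approach $\Gamma_T^2$ if and only if, almost surely and for every $t$, $v_t$ is $f_t(x,\cdot)$-almost surely constant for $\rho_t$-almost every $x$.*

### 4.2 Long time series

A user has one data set and tunes the filter on it, so a bound on averages leaves something to prove. We now take a time homogeneous model in its steady state. Thus $\mathcal Y_t$ includes the infinite past, $\pi_0$ is the law of $X_0$ given $\mathcal Y_0$, and likelihoods are conditional on $\mathcal Y_0$.

As the horizon $T$ increases, $h_t(x)$ is a martingale under $E_t$. Hence $v_t$ increases to a limit $\bar v_t$, and $h_t(x)$ converges in mean square to a limit $\bar h_t(x)$ wherever $\bar v_t(x)<\infty$. A bar denotes a quantity computed from $\bar h_t$.

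**Assumption 1.** *The process $(X_t,Y_t)_{t\in\mathbb Z}$ is stationary and ergodic, $E\pi_0(\sqrt{\bar v_0})<\infty$, and $\Gamma=E\rho_0(\bar s_0)>0$.*

By dominated convergence, $\Gamma_T/T\to\Gamma$.

**Theorem 2.** *Suppose Assumption 1 holds. For each $T$ take any family of $e^{o(T)}$ online filters, and choose one of them after seeing all the data. For every $\kappa\in(0,1)$, the chosen filter satisfies*
$$\Pr\big(1\le C\le e^T,\ \ CV\le\kappa^2\Gamma^2T^2\big)\to0 .$$

This covers the choice of $N$, or of finitely many tuning constants, to polynomial precision by pilot runs.

Let $F_\sigma$ be the law of the sum of a Poisson$(2/\sigma^2)$ number of independent exponential variables with mean $\sigma^2/2$. It has mean 1, variance $\sigma^2$ and Laplace transform $\exp\{-\lambda/(1+\sigma^2\lambda/2)\}$. Let $\mathrm{IF}(F_\sigma)$ be the corresponding value of (1).

**Theorem 3.** *Suppose Assumption 1 holds and fix $\sigma>0$. Use Algorithm 2 with the choice (5), computed from $\bar v_t$ and $\bar s_t$, and with $\epsilon=\sigma^2/(\Gamma T)$. There are numbers $\delta_T\to0$ and partitions such that, in probability:*

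*(i) $C/T^2\to\Gamma^2/\sigma^2$ and $V\to\sigma^2$;*

*(ii) the law of $W$ given the data converges weakly to $F_\sigma$;*

*(iii) $\mathrm{IF}\to\mathrm{IF}(F_\sigma)$.*

*Furthermore, $\mathrm{IF}(F_\sigma)/\sigma^2\to2\zeta(3)\approx2.404$ as $\sigma\to\infty$, where $\zeta$ is the Riemann zeta function.*

Under the Gaussian law the same ratio grows like $2e^{\sigma^2}/\sigma^2$ (PSGK, Lemma 5). Combining Lemma 1 with Theorems 2 and 3, and letting $\sigma$ grow slowly with $T$, gives our main conclusion.

**Corollary 2.** *Under Assumption 1, any filter chosen as in Theorem 2 with $C\ge1$ has*
$$\mathrm{CT}\ge\{2-o_P(1)\}\,\Gamma^2T^2,$$
*and there are online filters with*
$$\mathrm{CT}=\{2\zeta(3)+o_P(1)\}\,\Gamma^2T^2 .$$
*If the parameter draws are weighted by $W$ instead of being accepted or rejected, the computing time is $C(1+V)$, and its optimal value is $\{1+o_P(1)\}\Gamma^2T^2$.*

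### 4.3 Computational considerations

The choice (5) is an ideal, since $v_t$ is rarely available. The floating population can be used without it.

Take any auxiliary filter, with first stage weights $g(y_t|x)>0$, proposal $r_t$ and second stage weights $\omega_t^k$ as in PSGK. Choose reference constants $c_t>0$ and a nominal size $N$, and keep unnormalized weights $\hat w_t^k$. At time $t$:

1. Obtain $N_t$ by randomly rounding $(N/c_t)\sum_kg(y_t|x_{t-1}^k)\hat w^k_{t-1}$. At $t=1$ the sum is an integral against $\pi_0$.
2. Draw $N_t$ parents by multinomial sampling, and move them as usual.
3. Set $\hat w_t^k=c_t\omega_t^k/N$.

The simulated likelihood is $\sum_k\hat w_T^k$. This is Algorithm 2 with one cell and $\beta_t(x)=Ng(y_t|x)p(y_{1:t})/\{c_t\,p(y_t|x)\}$, so it is unbiased whatever the $c_t$.

Let $n_t=E(N_t|Y)$ and
$$\chi_t^2=\rho_t(\beta_t)\,\rho_t\{f_t(h_t^2\,df_t/dr_t)/\beta_t\}-1 .$$
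This is the chi-square divergence of the smoothing law of $(X_{t-1},X_t)$ from the law that the filter samples. It does not depend on $N$ or $c_t$. The sum $\sum_t\chi_t^2$ is the usual central limit variance of the filter with fixed $N$ and multinomial resampling, that is, $\gamma^2T$ in (2).

**Theorem 4.** *For every data set, whether or not it comes from the model,*
$$V\le\sum_{t=1}^T\Big(\frac{\chi_t^2}{n_t}+\frac1{n_t^2}\Big).$$
*If $N/K\le n_t\le KN$ for all $t$, and $\gamma^2=T^{-1}\sum_t\chi_t^2$, then*
$$\mathrm{CT}\le T^2\big(4K^2\gamma^2+3KN/T+4K^3/N\big).$$

With exact reference constants and $\gamma^2$ of order one, every $N$ with $1\ll N\ll T$ therefore does better than the tuned value (2). Errors in the constants cost only a polynomial factor in $K$.

For the standard filter $n_t=Np(y_{1:t-1})/c_t$, and for the fully adapted filter $n_t=Np(y_{1:t})/c_t$. It is natural to take $c_t$ from the running likelihood at one central parameter value. If the laws of the data at that value and at $\theta$ are mutually contiguous, the resulting $K$ is bounded in probability. This follows by applying the maximal inequality to the likelihood ratio martingale and to its reciprocal.

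Finally, for model generated data, the Cauchy–Schwarz and triangle inequalities give
$$E_t\chi_t^2\ge\{\pi_t(\sqrt{v_t})\}^2-1\ge\{\rho_t(s_t)\}^2+\{\rho_t(\sqrt{u_t})\}^2-1\ge\{\rho_t(s_t)\}^2. \tag{6}$$
The first inequality is an equality for $\beta_t\propto f_t\sqrt{v_t}$ and $r_t$ as in (5). By (6), the steady state constant $\gamma^2$ in (2) is at least $\Gamma^2$.

## 5 The price of full adaptation

### 5.1 AR(1) plus noise model

Consider the Gaussian AR(1) plus noise model of PSGK in its steady state, with a nonzero autoregressive coefficient. Let
$$c=1-\operatorname{Var}(X_t|Y)/\operatorname{Var}(X_t|\mathcal Y_t)\in(0,1),$$
where $Y$ is the whole two-sided series. Standardize the state so that $\pi_t=\mathcal N(0;1)$. Then $\bar h_t$ is the density of $\mathcal N(m;1-c)$ relative to $\pi_t$, with $m\sim\mathcal N(0;c)$. Gaussian integration gives
$$\bar v_t(x)=\frac{e^{cx^2/(1+c)}}{\sqrt{1-c^2}},\qquad \pi_t(\bar v_t)=\frac1{1-c},\qquad \{\pi_t(\sqrt{\bar v_t})\}^2=I(c):=\sqrt{\frac{1+c}{1-c}}.$$
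Since $\bar v_t$ is not constant, full adaptation is not optimal.

In one dimension the loss is small. The parameters in Section 6.1 of PSGK give $c=0.092$. Then $\gamma^2=0.101$ for the fully adapted filter, against $0.096$ for the best auxiliary filter with multinomial resampling.

Now take $d$ independent copies of the model. The function $\bar u_t$ has the same form as $\bar v_t$, with $c$ replaced by the corresponding variance reduction $c'<c$ for $X_{t-1}$. Since $f_t\sqrt{\bar v_t}-\sqrt{\bar u_t}\le\bar s_t\le f_t\sqrt{\bar v_t}$,
$$I(c)^{d/2}-I(c')^{d/2}\le\Gamma\le I(c)^{d/2}.$$
The fully adapted filter has $\gamma^2=(1-c)^{-d}-1$. Hence $\gamma^2/\Gamma^2\sim(1-c^2)^{-d/2}$ as $d\to\infty$.

### 5.2 Heavy tailed shocks observed with a delay

Let the $X_t$ be independent Student variables with $\nu>1$ degrees of freedom. Let $Y_t=X_{t-1}+\varepsilon_t$, where $\varepsilon_t$ has the standard normal density $\phi$. The density $p$ of $Y_t$ is of exact order $(1+|y|)^{-\nu-1}$. For $t<T$,
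$$h_t(x)=\frac{\phi(Y_{t+1}-x)}{p(Y_{t+1})},\qquad v_t(x)=\int\frac{\phi(y-x)^2}{p(y)}\,dy\asymp(1+|x|)^{\nu+1}.$$
Thus Assumption 1 holds, and the optimal computing time is of order $T^2$.

With the fully adapted proposal, $D_t$ does not depend on the parent, and $1+D_t\asymp(1+|Y_{t+1}|)^{\nu+1}$. With $N$ particles at each step, $E\{\sum_k(a^k)^2|Y\}\ge1/N$. Lemmas 1 and 2 then give $\mathrm{CT}\ge2T\sum_tD_t$, for every $N$ and every resampling scheme. The largest $|Y_t|$ is of order $T^{1/\nu}$. So the fully adapted filter needs computing time at least of order $T^{2+1/\nu}$ in probability, and this exponent approaches 3 as $\nu\downarrow1$.

## 6 Conclusions

Over all online filters, the cost of PMCMC in a stationary model is governed by a single constant $\Gamma$. The filter that attains the bound is not fully adapted in general, and its error is not lognormal. The exponential penalty for using too few particles disappears when their number floats.

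Three limitations remain. The constant for the Metropolis–Hastings sampler is located only in $[2,2\zeta(3)]$. The upper bounds on computing time use the idealization of Section 2, although the results on $C$ and $V$ do not. Finally, the optimal filter is a benchmark, and we have not studied how well $v_t$ can be approximated in practice.

## 7 Appendix

### 7.1 Proofs of the lemmas

*Proof of Lemma 1.* (i) From a state with weight $w$, a proposal is accepted with probability $a(w)=R(w)/w$. As in the proof of Lemma 4 of PSGK, the lag $j$ autocorrelation is the probability $E[W\{1-a(W)\}^j]$ of $j$ successive rejections. Summing over $j$ gives the formula.

The lower bound follows from $R\le1$. For the upper bound, Jensen's inequality under the size-biased law of $W$ gives $R(w)\ge E\{Ww/(w+W)\}\ge w/(w+1+V)$. Hence
$$w^2/R(w)\le w(w+1+V). \tag{7}$$

(ii) Let $m(\theta)=\int\pi(\theta')q(\theta|\theta')d\theta'$ be the stationary density of the proposed value. The mean cost per iteration is $\int mC$. Bounding the acceptance probability by the Metropolis–Hastings ratio gives $a(\theta,w)\le m(\theta)/\{\pi(\theta)w\}$.

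For a reversible kernel $P$ we use the standard variational formula (see Andrieu & Vihola, 2016)
$$\mathrm{IF}_\eta+1=2\sup_{F\in L^2}\{2\langle\eta,F\rangle-\langle F,(I-P)F\rangle\}.$$
By reversibility, $\langle F,(I-P)F\rangle\le2\langle F,aF\rangle$. Taking $F=\eta/\{2(a+\delta)\}$ and letting $\delta\downarrow0$ gives
$$\mathrm{IF}_\eta+1\ge\langle\eta,\eta/a\rangle\ge\int\pi^2\eta^2(1+V)/m .$$
The Cauchy–Schwarz inequality completes the proof. □

*Proof of Lemma 2.* Given Step 1, $\mu_t$ has mean $\tilde\mu_tf_t$. The means and the martingale property now follow from (3). The variance of $W$ is the sum of the mean squared increments, an identity that also holds when both sides are infinite. Given Step 1, $M_t$ is a sum of independent terms with variances $(a^k)^2D_t(\tilde x^k,r^k)$. □

*Proof of Lemma 3.* The parents have conditional intensity $\Lambda$, and $E(\Lambda|Y)=\beta_t\rho_t$. This gives the first two claims.

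Put $\varphi=f_th_t/\beta_t$. For a cell $B$ with $\ell=\Lambda(B)>0$, let $b$ be the variance of the rounding and $m$ the mean of $\varphi$ under $\Lambda(\cdot|B)$. The cell contributes to $\tilde M_t$ a term with conditional variance
$$\Lambda\{1_B(\varphi-z_B)^2\}-\ell(m-z_B)^2+bm^2 .$$
Since $b<\ell$, the maximum over $m$ of the last two terms is $z_B^2\,b\ell/(\ell-b)$. If $\ell<1$, then $b=\ell(1-\ell)$ and $b\ell/(\ell-b)=1-\ell$. If $\ell\ge1$, then $b\le1/4$ and $b\ell/(\ell-b)\le1/3$. Summing over cells and taking expectations gives (4). □

### 7.2 Proofs of the finite sample results

*Proof of Theorem 1.* (i) For any $x$ and $r$, the Cauchy–Schwarz inequality gives
$$E_tD_t(x,r)=\int(df_t/dr)^2v_t\,dr-u_t(x)\ge s_t(x)^2,$$
with equality for the proposal in (5). The choices made in Step 1 at time $t$ are independent of later observations given $\mathcal Y_t$. Hence Lemma 2 gives
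$$E(V)\ge E\sum_t\sum_k\{a^ks_t(\tilde x^k)\}^2.$$
Also $E(C)=E\sum_t\sum_k1$. A second use of Cauchy–Schwarz yields
$$E(C)E(V)\ge\Big\{\sum_tE\tilde\mu_t(s_t)\Big\}^2=\Gamma_T^2 .$$

For the converse, use (5), defined arbitrarily on the null set where $f_t\sqrt{v_t}=\infty$. By Lemma 3,
$$E(C)=\epsilon^{-1}\sum_tE\rho_t(\alpha_t),\qquad E(U_t)=\epsilon E\rho_t(s_t^2/\alpha_t)\le\epsilon E\rho_t(s_t).$$
Let $\varphi_t=f_th_t/\alpha_t$, so that $E_t\varphi_t(x)^2\le\delta^{-2}$. Take a partition with $J$ cells from a refining sequence that generates the Borel sets, and let $\Pi\varphi_t$ be the cell averages of $\varphi_t$ under $\alpha_t\rho_t$. By Jensen's inequality, each cell average has second moment at most $\delta^{-2}$. Taking $z_B$ to be the value of $\epsilon\Pi\varphi_t$ on $B$ in (4) gives
$$E(S_t)\le\epsilon\,e_t+\epsilon^2J/\delta^2,\qquad e_t=E\rho_t\{\alpha_t(\varphi_t-\Pi\varphi_t)^2\}. \tag{8}$$
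Since $E\rho_t(\alpha_t\varphi_t^2)<\infty$, martingale convergence shows that $e_t\to0$ as the partition is refined. Taking the limits in the stated order gives $E(C)E(V)\to\Gamma_T^2$.

(ii) The sequence $M_t=\mu_t(h_t)$ is still a martingale given the data. Dropping the nonnegative cross terms in $M_t^2$ gives
$$E(W^2)\ge E(M_t^2)\ge E\sum_k(w^k)^2v_t(x^k).$$
Now apply Cauchy–Schwarz and $E(\mu_t|Y)=\pi_t$. □

*Proof of Corollary 1.* For $r=f_t(x,\cdot)$ we have $E_tD_t=f_tv_t-u_t=s_t^2+\operatorname{Var}_{f_t}\sqrt{v_t}$. The preceding argument gives the bound, which exceeds $\Gamma_T^2$ unless these variances vanish. If they vanish, the proposal in (5) equals $f_t$. □

*Proof of Theorem 4.* Apply Lemma 3 with one cell and $z=1/n_t$. Since $\rho_t(f_th_t)=1$ and $\rho_t(\beta_t)=n_t$,
$$S_t\le\rho_t\{(f_th_t)^2/\beta_t\}-\frac1{n_t}+\frac1{n_t^2},\qquad U_t=\frac{1+\chi_t^2}{n_t}-\rho_t\{(f_th_t)^2/\beta_t\},$$
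where we may assume $\chi_t^2<\infty$. Adding gives the bound on $V$. The second claim follows from $\mathrm{CT}\le C(3+4V)$ and $C\le KNT$. □

### 7.3 Proof of Theorem 2

The idea is that a variable with entropy $o(T)$ says almost nothing about the near future at most times. We use the mean square bounds
$$E_t(h_t-\bar h_t)^2=\bar v_t-v_t,\qquad \{E_t(f_th_t-f_t\bar h_t)^2\}^{1/2}\le f_t\sqrt{\bar v_t-v_t}. \tag{9}$$
Both right sides tend to zero almost everywhere as $T-t\to\infty$.

**Part A: reduction to a linear bound.** Let $\Omega$ be the event in the theorem, and choose $\delta>0$ with $(2+\delta)\kappa<2$. On $\Omega$, let $\lambda$ be the integer power of $1+\delta$ for which $\lambda C/(\kappa\Gamma T)\in[1,1+\delta)$. Off $\Omega$, put $\lambda=1$. Then
$$\lambda C+V/\lambda\le(2+\delta)\kappa\Gamma T\quad\text{on }\Omega. \tag{10}$$
Let $A$ consist of the index of the chosen filter, $1_\Omega$ and $\lambda$. Since $\lambda$ takes $O(T)$ values, the entropy $H(A)$ is $o(T)$.

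Write $E_t^A$ for expectation given $\mathcal Y_t$ and $A$. Put $v_t^A=E_t^Ah_t^2$ and $u_t^A=E_t^A(f_th_t)^2$, which are finite almost everywhere, and let
$$s_t^A=\Big[\big\{f_t\sqrt{\min(v_t^A,\bar v_t)}\big\}^2-u_t^A\Big]_+^{1/2}.$$
As before, $E_t^AD_t(x,r)\ge s_t^A(x)^2$ for every $r$.

For each fixed filter in the family, the choices in Step 1 at time $t$ are functions of $\mathcal Y_t$ and of random numbers independent of the data. Given $\mathcal Y_t$, further conditioning on $A$ therefore changes neither their law nor their independence of later observations. The inequality $\lambda+(as)^2/\lambda\ge2as$ and Lemma 2 give
$$E_t^A\{\lambda E(N_t|Y)+U_t/\lambda\}\ge2\rho_t(s_t^A).$$
Multiply by $1_\Omega$, sum over $t$ and use (10) to obtain
$$(2+\delta)\kappa\Gamma\Pr(\Omega)\ge\frac2T\sum_tE\{1_\Omega\,\rho_t(s_t^A)\}. \tag{11}$$

**Part B: removing the conditioning on $A$.** Let $Q_T$ be the law under which $t$ is uniform on $\{1,\dots,T\}$, the data follow the model, and, given both, $x\sim\rho_t$ and $x'\sim f_t(x,\cdot)$. Put
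$$Z=h_t(x')^2/\bar v_t(x'),\qquad \bar Z=\bar h_t(x')^2/\bar v_t(x'),$$
so that $E_t\bar Z=1$. Let $Z'$ be $Z$ computed with horizon $t+L$ and truncated at $K$. By (9), $Z-\bar Z\to0$ in $L^1(Q_T)$. By stationarity, $E|Z'-\bar Z|$ does not depend on $T$, and it is small for large $K$ and $L$.

The chain rule for mutual information gives
$$\sum_{t=1}^T I(A;Y_{t+1:t+L}\mid\mathcal Y_t)=\sum_{t=1}^T\{H(A|\mathcal Y_t)-H(A|\mathcal Y_{t+L})\}\le LH(A).$$
Pinsker's inequality then implies
$$E|E_t^AZ'-E_tZ'|\le K\{LH(A)/T\}^{1/2}\to0 .$$
Hence $v_t^A(x')/\bar v_t(x')\to1$ in $L^1(Q_T)$. The same argument gives $u_t^A(x)/\bar u_t(x)\to1$.

The laws of $\sqrt{\bar v_t(x')}$, $\bar u_t(x)$ and $f_t\sqrt{\bar v_t}(x)$ under $Q_T$ do not depend on $T$, and the first and last are integrable. It follows that $f_t\sqrt{\min(v_t^A,\bar v_t)}-f_t\sqrt{\bar v_t}\to0$ in $L^1(Q_T)$, and then that $s_t^A-\bar s_t\to0$ in probability. Both $s_t^A$ and $\bar s_t$ are at most $f_t\sqrt{\bar v_t}$, so this convergence also holds in $L^1(Q_T)$.

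By the ergodic theorem, the right side of (11) is therefore $2\Gamma\Pr(\Omega)+o(1)$. Since $(2+\delta)\kappa<2$, we conclude that $\Pr(\Omega)\to0$. □

### 7.4 Proof of Theorem 3

First fix $\delta$ and the partition. Here $Y$ denotes the whole two-sided series, and $r_t$ and $\alpha_t$ are computed from $\bar v_t$ and $\bar s_t$. Put
$$\Gamma_\delta=E\rho_0(\bar s_0^2/\alpha_0),\qquad \tau^2=\epsilon T\Gamma_\delta=\sigma^2\Gamma_\delta/\Gamma .$$

**Part A: moments.** Define
$$\varphi_t=\frac{f_th_t}{\alpha_t},\qquad \xi_t(x,x')=\frac{h_t(x')\,(df_t/dr_t)(x,x')}{\alpha_t(x)}-\varphi_t(x).$$
Then $M_t-\tilde M_t=\epsilon\sum_k\xi_t(\tilde x^k,x^k)$.

Consider the finite measure that combines the law of the data with $\alpha_t(x)\rho_t(dx)r_t(x,dx')$. Under it, the squared $L^2$ distances of $\xi_t$ and $\varphi_t$ from $\bar\xi_t$ and $\bar\varphi_t$ are each at most
$$\delta^{-1}E\pi_t\{(\bar v_t-v_t)/\sqrt{\bar v_t}\}, \tag{12}$$
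by (5) and (9). This is bounded, and it tends to zero as $T-t\to\infty$. Write $d_t(x)=\alpha_t(x)\int r_t(x,dx')\xi_t(x,x')^2$. Then $E\rho_t|d_t-\bar d_t|\to0$ and $E\rho_t(\bar d_t)=\Gamma_\delta$.

By Lemma 3, $U_t=\epsilon\rho_t(d_t)$. The ergodic theorem and (8) now give
$$\frac{\epsilon C}{T}\to E\rho_0(\alpha_0)\ \text{ and }\ \sum_tU_t\to\tau^2\ \text{ in }L^1,\qquad \limsup_TE\sum_tS_t\le\frac{\sigma^2\bar e}{\Gamma}. \tag{13}$$
Here $\bar e$ is $e_t$ computed from $\bar\varphi_t$, and it tends to zero as the partition is refined. Also $E(S_t+U_t)=O(\epsilon)$ uniformly in $t$, so the martingale is bounded in $L^2$.

The conditional variance of $M_t-\tilde M_t$ is $\epsilon q_t$, where $q_t=\tilde\mu_t(d_t)$. The variables $q_t$ are uniformly integrable over $t$ and $T$. To see this, note that
$$q_t\le K\tilde M_t+\tilde\mu_t\{(d_t-Kf_th_t)_+\}.$$
The last term has mean $E\rho_t\{(d_t-Kf_th_t)_+\}$. This tends to zero as $K\to\infty$ for each finite or infinite horizon, because $d_t$ vanishes where $f_th_t$ does. The convergence is uniform in the horizon, because $d_t$ and $f_th_t$ converge in $L^1$.

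**Part B: the Laplace transform.** Fix $\lambda>0$ and put
$$\lambda_t=\frac{\lambda}{1+\epsilon\Gamma_\delta\lambda(T-t)/2},\qquad \Phi_t(m)=e^{-\lambda_tm}.$$
We split $\Phi_t(M_t)-\Phi_{t-1}(M_{t-1})$ into three increments.

Selection changes $\Phi_{t-1}(M_{t-1})$ to $\Phi_{t-1}(\tilde M_t)$. The mean change given $Y$ lies in $[0,\lambda^2S_t/2]$.

Next, uniformly in $m\ge0$,
$$\Phi_t(m)-\Phi_{t-1}(m)=-\tfrac12\epsilon\Gamma_\delta\,m\,\Phi_t''(m)+O(\epsilon^2).$$

For propagation, add the independent terms $\epsilon\xi_t(\tilde x^k,x^k)$ to $\tilde M_t$ one at a time. The partial sums remain in $[0,\infty)$, where $\Phi_t''$ is bounded and Lipschitz. By Taylor's theorem, the conditional mean of $\Phi_t(M_t)-\Phi_t(\tilde M_t)$ is $\tfrac12\epsilon\Phi_t''(\tilde M_t)q_t$, up to a constant times
$$\epsilon\,\tilde\mu_t\big[\alpha_t\,r_t\{\xi_t^2\min(1,\epsilon|\xi_t|)\}\big]+\epsilon\,q_t\min(1,\sqrt{\epsilon q_t}).$$
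By (12) and uniform integrability, this has mean $o(\epsilon)$ uniformly in $t$.

Summing the three increments over $t$ gives
$$E\big|E(e^{-\lambda W}|Y)-e^{-\lambda_0}\big|\le\frac{\lambda^2}2E\sum_tS_t+\frac12E|E(\Delta|Y)|+o(1), \tag{14}$$
where
$$\Delta=\epsilon\sum_t\Phi_t''(\tilde M_t)(q_t-\Gamma_\delta\tilde M_t).$$

**Part C: averaging along the hidden path.** We show that $E|E(\Delta|Y)|\to0$. Divide time into blocks $b<t\le b+L$. An incomplete final block contributes $O(\epsilon L)$.

Within a block, $E(\tilde M_t-M_b)^2=O(L\epsilon)$. By uniform integrability, we may replace $\Phi_t''(\tilde M_t)$ by $\Phi_b''(M_b)$ with total error $o(1)$ in $L^1$. By Part A and Lemma 2, we may likewise replace $q_t-\Gamma_\delta\tilde M_t$ by
$$\tilde\mu_t\{(\psi_t-\Gamma_\delta)f_t\bar h_t\},\qquad \psi_t=\bar d_t/f_t\bar h_t\quad(0/0=0).$$

Given $Y$, the state $X_b$ has law $\bar h_b\pi_b$, and the states then move by the kernels $f_t(x,dx')\bar h_t(x')/f_t\bar h_t(x)$. This follows from the same statement for finite horizons and the convergence of $h_t$. Conditional unbiasedness of the two steps and (3) therefore give
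$$E\Big[\sum_{t=b+1}^{b+L}\tilde\mu_t\{(\psi_t-\Gamma_\delta)f_t\bar h_t\}\,\Big|\,Y,\mu_b\Big]=\mu_b(\bar h_b\Psi_b),$$
where
$$\Psi_b(x)=E\Big[\sum_{t=b+1}^{b+L}\{\psi_t(X_{t-1})-\Gamma_\delta\}\,\Big|\,X_b=x,Y\Big].$$
Since $\mu_b$ has mean $\pi_b$ given $Y$,
$$E|\mu_b(\bar h_b\Psi_b)|\le E\Big|\sum_{t=1}^L\{\psi_t(X_{t-1})-\Gamma_\delta\}\Big|.$$
The sequence $\psi_t(X_{t-1})$ is stationary and ergodic with mean $E\rho_t(\bar d_t)=\Gamma_\delta$, so the right side is $o(L)$. There are at most $T/L$ blocks, and $\epsilon T$ is constant. Letting $T\to\infty$ and then $L\to\infty$ proves the claim.

**Part D: conclusion.** We have $\lambda_0=\lambda/(1+\tau^2\lambda/2)$. In (13) and (14), refine the partition so that $\bar e\to0$. Then let $\delta\to0$, so that $\tau^2\to\sigma^2$ and $E\rho_0(\alpha_0)\to\Gamma$. A diagonal choice of $\delta_T$ and of the partitions, over rational $\lambda$, gives (i) and (ii).

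Every subsequence has a further subsequence along which (i) and (ii) hold almost surely. Along it, the conditional second moments converge to that of $F_\sigma$, so $W^2$ is conditionally uniformly integrable. The functions $R$ converge uniformly on compact sets. Formula (1) and the bound (7) then give (iii).

Finally, put $b=2/\sigma^2$. Let $S$ be the sum of a Poisson$(b)$ number of standard exponential variables, and let $R_b(x)=E\min(S,x)/b$. Then
$$\frac{\mathrm{IF}(F_\sigma)}{\sigma^2}=\frac1bE\Big\{\frac{S^2}{R_b(S)}\Big\}-\frac b2 .$$
Keeping only the event that $S$ has one term, and using subadditivity of $\min(\cdot,x)$, gives respectively
$$e^{-b}(1-e^{-x})\le R_b(x)\le1-e^{-x}.$$
Since $x^2/(1-e^{-x})\le x+x^2$, the event that $S$ has two or more terms contributes $O(b)$ to $\mathrm{IF}(F_\sigma)/\sigma^2$. Hence, as $b\to0$,
$$\frac{\mathrm{IF}(F_\sigma)}{\sigma^2}\to\int_0^\infty\frac{x^2e^{-x}}{1-e^{-x}}\,dx=2\zeta(3).\qquad\square$$
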